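\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\nh{\noindent\hangindent=1 true cm \hangafter = 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Moment equations for weakly noisy oscillators: the lifetime of a polynomial closure and the unique such closure that survives phase diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion with analytic coefficients and small noise amplitude $\eps$ whose drift has a linearly stable limit cycle, as in a repetitively firing model neuron. The equations for its first $N\ge2$ moments are closed by any polynomial rule that commutes with affine maps (with a growth condition if the model is not polynomial). We attach to each closure an index $n\ge N+2$. From sufficiently concentrated initial data, all retained moments are correct to leading order for times small compared with $\eps^{-2+4/(n-N+2)}$. If $n$ is finite this lifetime is sharp: the $N$th moment then fails for an open dense set of drifts and a suitable random initial phase. Neglect of central moments and neglect of cumulants both have lifetime $\eps^{-1}$, whatever their order.

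Exactly one closure of each order has infinite index. It is given by Newton's identities. From a deterministic initial state attracted to the cycle, its error is $O\big((\eps^2(1+t))^{(N+1)/2}\big)$ until a small multiple of the dephasing time $\eps^{-2}$. For $N=2$ we also find the explicit law by which the usual closures break down. Provided that the noise-free neuron is attracted to a linearly stable cycle, we obtain 27 moment equations for the Hodgkin--Huxley model with random synaptic conductances which are valid on the dephasing time scale.
\end{abstract}

\tableofcontents

\section{Introduction}
The moments of a nonlinear stochastic system satisfy an infinite hierarchy of differential equations, which in practice is closed by expressing high moments through low ones. Rodriguez and Tuckwell (1996) did this for model neurons by discarding central moments above the second. Tuckwell and Ditlevsen (2016) derived the resulting 27 equations for the Hodgkin--Huxley (HH) system with Ornstein--Uhlenbeck conductances. In regular firing with weak noise they found agreement with simulation over short intervals. They did not determine how long such agreement can last.

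The same question arises in chemical kinetics. Grima (2012) used the system-size expansion to estimate the error of cumulant closures for monostable systems. For an oscillatory system, Schnoerr et al. (2014, 2015) found numerically that these closures oscillate for ever when the noise is weak, whereas the true moments are damped. Kuehn (2016) singled out two main problems of the subject, how to select a closure and how to bound its error, and noted the lack of general results on the second. A convergence theory has recently been given for certain closures of uniformly elliptic diffusions on the torus (arXiv:2612.30245).

The noisy oscillator itself is well understood. With noise amplitude $\eps$ its phase diffuses on the time scale $\eps^{-2}$ (Giacomin et al., 2018), and long-time approximations can be built around a precomputed cycle (Minas and Rand, 2017). A closure has no knowledge of the cycle, and since the phase is neutrally stable its small errors can accumulate. We know of no earlier rigorous estimate of this accumulation.

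Here we solve both of Kuehn's problems for weakly noisy, linearly stable limit cycles, within the class of polynomial closures that commute with affine maps. An algebraic index of the closure controls its error (Theorem 2), and the resulting lifetime is generically sharp for suitable initial data (Theorems 3 and 4). The two standard families have the shortest possible lifetime at every order, and exactly one closure of each order lasts until dephasing sets in (Theorem 1). Theorem 5 describes the breakdown of the usual second order equations from a deterministic start.

The distinguished closure treats each linear observable as though it took $N$ equally likely, possibly complex, values. Closure by point masses is the idea of the quadrature method of moments (McGraw, 1997), of which equal-weight versions have been used for population balances (Attarakih et al., 2009). The identities satisfied by sums of $N$ point evaluations are the subject of the theory of Frobenius $N$-homomorphisms (Buchstaber and Rees, 2002). What is new here is that these identities are necessary and sufficient for long-time accuracy. The phase coordinates that we use are classical (Guckenheimer, 1975).

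\section{The stochastic system and its moment equations}

\subsection{Description of model}
Let $X(t)\in\R^d$, $d\ge2$, satisfy the It\^o equation
\begin{equation}\label{sde}
dX=f(X)\,dt+\eps g(X)\,dW,
\end{equation}
with $\eps>0$ and $X(0)$ independent of $W$. Put $a=gg^T$. The generator is
$$L=L_0+\eps^2L_1,\qquad L_0=f\cdot\nabla,\qquad L_1=\tfrac12\sum a_{ij}\partial_i\partial_j .$$
An \emph{oscillator} is a smooth vector field $f$ together with a periodic orbit $\Gamma$, of period $T$, whose $d-1$ nontrivial Floquet multipliers have modulus less than one. We assume:

\medskip
\noindent(H1) $(f,\Gamma)$ is an oscillator, and $\gamma(t)$, $t\ge0$, is a solution of $\dot x=f(x)$ that lies on or converges to $\Gamma$. The functions $f$ and $g$ are real analytic on a bounded open set $\mathcal O$ containing the closure of this trajectory.
\medskip

The \emph{exact moments} at time $t$ are those of $X(t)$ conditioned on not having left $\mathcal O$. This avoids assumptions at infinity. The conditioning is removed for the HH system in Section 7.1. Positive constants $c,C$ may depend on $f,g,\gamma,\mathcal O$ and the closure, but not on $\eps$ or $t$.

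When $\gamma$ is periodic, let $Z(t)$ be the phase response curve, that is, the periodic solution of $\dot Z=-f'(\gamma)^TZ$ with $Z\cdot\dot\gamma=1$. The phase diffusion coefficient is
$$D=\frac1T\int_0^T Z\cdot a(\gamma)Z\,dt .$$

\subsection{Closures}
Give the variable $q_k$ weight $k$. A \emph{closure of order} $N\ge2$ is a sequence of real polynomials $P_j(q_2,\dots,q_N)$, $j>N$, with $P_j$ homogeneous of weight $j$.

A \emph{state} is a list $U=(m,M_2,\dots,M_N)$. Here $m\in\R^d$ is the mean and $M_k(\ell)$ is a form of degree $k$ in $\ell\in\R^d$, representing the $k$th central moment of $\ell\cdot X$. Put $M_0=1$, $M_1=0$ and
\begin{equation}\label{func}
M_j(\ell)=P_j\big(M_2(\ell),\dots,M_N(\ell)\big)\quad(j>N),\qquad
\la\phi\ra_U=\sum_{j\ge0}\frac{M_j(\nabla)\phi(m)}{j!}.
\end{equation}
Let $\mathcal P_N$ be the polynomials of degree at most $N$. By \eqref{func}, states correspond bijectively to linear functionals on $\mathcal P_N$ with $\la1\ra=1$. The \emph{closed equations} are
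\begin{equation}\label{closed}
\frac{d}{dt}\la\phi\ra_U=\la L\phi\ra_U,\qquad\phi\in\mathcal P_N .
\end{equation}
We write $\bar U(t)$ for the list of exact moments and take $U(0)=\bar U(0)$. We also assume:

\medskip
\noindent(H2) Either $f$ and $a$ are polynomials, or $|P_j|\le C^j$ on the complex unit polydisc.
\medskip

In the first case the sums in \eqref{closed} are finite. In the second, Cauchy's estimates show that they converge and are holomorphic in $U$ near $(\gamma(t),0,\dots,0)$, uniformly in $t$.

Every rule for the higher moments which is smooth at the point masses and commutes with all affine maps has the form \eqref{func}. Indeed, projections reduce it to a scalar rule, dilations make that rule weighted homogeneous, and a smooth weighted homogeneous function is a polynomial.

The \emph{central moment closure} has all $P_j=0$. For $N=2$ it gives the equations of Rodriguez and Tuckwell (1996). The \emph{cumulant closure} sets the cumulants above order $N$ to zero. For $N=2$ it is the Gaussian closure.

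\subsection{The Newton closure}
By Newton's identities there is a unique unordered list of complex numbers $z_1,\dots,z_N$ with $\sum z_i=0$ and $N^{-1}\sum z_i^k=q_k$ for $2\le k\le N$. The \emph{Newton closure} is
$$P_j(q_2,\dots,q_N)=\frac1N\sum_{i=1}^Nz_i^j .$$
These are polynomials of weight $j$. They satisfy (H2), because the $z_i$ are the roots of a monic polynomial with bounded coefficients.

For $N=2$ every closure has $P_{2k+1}=0$ and $P_{2k}=\lambda_kq_2^k$, $k\ge2$. The central moment, Gaussian and Newton closures have $\lambda_k=0$, $(2k-1)!!$ and $1$, respectively. Write $\Sigma$ for the covariance matrix and $\Delta=\sum\Sigma_{ij}\partial_i\partial_j$. The second order Newton equations are
\begin{equation}\label{newton2}
\begin{gathered}
\dot m=\sum_{k\ge0}\frac{\Delta^kf(m)}{(2k)!},\qquad
\dot\Sigma=J\Sigma+\Sigma J^T+\eps^2\sum_{k\ge0}\frac{\Delta^ka(m)}{(2k)!},\\
J=\sum_{k\ge0}\frac{\Delta^kf'(m)}{(2k+1)!}.
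\end{gathered}
\end{equation}

\section{The index of a closure}
The index measures how nearly a closure commutes with nonlinear substitutions. Let $Q_j(p)$ be the $j$th raw moment which the closure assigns to a scalar variable with raw moments $p=(p_1,\dots,p_N)$. It is homogeneous of weight $j$, where $p_k$ has weight $k$. Define a linear functional on polynomials in $s$ by $\nu_p(s^j)=Q_j(p)$. For $\psi(s)=b_1s+b_2s^2+\cdots$ put
\begin{equation}\label{E}
E_j(p;b)=Q_j\big(\nu_p(\psi),\dots,\nu_p(\psi^N)\big)-\nu_p(\psi^j),
\end{equation}
and let $E_{j,k}$ be the part of weight $k$ in $p$. The \emph{index} is
$$n=\min\{k: E_{j,k}\not\equiv0\text{ for some }j\},$$
with $n=\infty$ if there is no such $k$.

The polynomial $E_{j,k}$ is homogeneous of degree $j$ in $b$, and of weight $k$ in $b$ if $b_i$ has weight $i$. It vanishes when $j\le N$ and when $\psi$ is linear. Hence it vanishes unless $N<j<k$, and so $n\ge N+2$.

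\begin{theorem}
For each $N\ge2$ the Newton closure is the only closure with $n=\infty$. The central moment and cumulant closures have $n=N+2$. A closure which agrees with the Newton closure for $j\le j_0$ has $n>j_0$.
\end{theorem}

\begin{proof}
For the Newton closure, $\nu_p$ is the average over $N$ complex points $s_i$. The numbers $\nu_p(\psi^j)$ are then the moments of the $N$ points $\psi(s_i)$, so $E_j=0$. The last assertion follows, because $E_{j,k}$ involves only the $Q_i$ with $i\le k$.

Conversely, suppose $n=\infty$. A relation among central moments is unaffected by translation, so
\begin{equation}\label{inv}
\nu_p(\psi^j)=Q_j\big(\nu_p(\psi),\dots,\nu_p(\psi^N)\big)
\end{equation}
for all complex polynomials $\psi$, with or without constant term. Take $p=(0,\dots,0,1)$ and $j=N+1$, and differentiate at $\psi=s$ in the direction of a polynomial $\varphi$:
$$(N+1)\nu_p(s^N\varphi)=\sum_{k=1}^Nk\,\partial_kQ_{N+1}(p)\,\nu_p(s^{k-1}\varphi).$$
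For $k\ge2$ the polynomial $\partial_kQ_{N+1}$ has weight between $1$ and $N-1$, so it vanishes at $p$. Thus $\nu_p(s^N\varphi)$ is a fixed multiple of $\nu_p(\varphi)$, and $\varphi=1$ shows that the multiple is one. Hence $\nu_p$ is the average over the $N$th roots of unity. A polynomial $\psi$ can take arbitrary values at these points. So \eqref{inv} says that the closure is exact on every list of $N$ equally weighted points, which identifies it as the Newton closure.

Finally take $p_1=0$ and $\psi=s+b_2s^2$. For the central moment closure, $-E_{N+1}$ is the $(N+1)$th central moment of $\psi$, whence
\begin{equation}\label{cmn}
E_{N+1,N+2}=(N+1)b_2\,p_2p_N .
\end{equation}
For the cumulant closure, $-E_{N+1}$ is the $(N+1)$th cumulant of $\psi$. If $K_i$ are the cumulants of $\nu_p$, the formula for cumulants of products gives
$$E_{N+1,N+2}=-(N+1)b_2\sum_{i=1}^{N-1}\binom NiK_{i+1}K_{N+1-i}.$$
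Neither polynomial is zero.
\end{proof}

For $N=2$, let $k$ be the least integer with $\lambda_k\ne1$. Subtracting the Newton case from \eqref{E}, and noting that $Q_{2k-1}$ has no linear term, we obtain
\begin{equation}\label{two}
n=2k,\qquad E_{2k-1,2k}\big((0,q);b\big)=(2k-1)(1-\lambda_k)\,q^k\,b_1^{2k-2}b_2 .
\end{equation}

\section{Results on accuracy and breakdown}

\subsection{Accuracy}
If $|X(0)-\gamma(0)|\le\delta$, the spread of $X(t)$ is measured by
$$\rho=\rho(t)=\big(\delta^2+\eps^2(1+t)\big)^{1/2}.$$
The natural size of $M_k$ is $\rho^k$, so an error $o(\rho^N)$ leaves every retained moment correct to leading order. We put $\rho^\infty=0$.

\begin{theorem}
Assume (H1) and (H2). There are $c,C>0$ with the following property. If $|X(0)-\gamma(0)|\le\delta$, $\rho\le c$ and $t\rho^{n-N}\le c$, then the solution of \eqref{closed} exists on $[0,t]$ and
\begin{equation}\label{bound}
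|U(t)-\bar U(t)|\le C\big(\rho^{N+1}+t\rho^n\big).
\end{equation}
In particular, the error of the Newton closure is at most $C\rho^{N+1}$ for as long as $\rho\le c$.
\end{theorem}

For $n<\infty$ define
$$\delta_\eps=\eps^{2/(n-N+2)},\qquad T_\eps=\delta_\eps^2/\eps^2=\delta_\eps^{N-n}=\eps^{-2+4/(n-N+2)} .$$
By \eqref{bound}, the error is $o(\rho^N)$ when $\delta=O(\delta_\eps)$ and $t=o(T_\eps)$. We call $T_\eps$ the \emph{lifetime} of the closure. It equals $\eps^{-1}$ for both standard families.

\subsection{Breakdown}
Let $n<\infty$. Define a linear combination $\cE_{t,p}$ of derivatives at $\gamma(t)$ by
\begin{equation}\label{calE}
\cE_{t,p}\big[(\ell\cdot(x-\gamma(t)))^j\big]=E_{j,n}(p;b),\qquad b_i=\ell\cdot\gamma^{(i)}(t)/i!,\quad j\ge0 .
\end{equation}
This is well defined, since the right side is a form of degree $j$ in $\ell$ and vanishes for $j\ge n$. For periodic $\gamma$ put
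$$\chi_t(x)=Z(t)\cdot(x-\gamma(t)),\qquad \Omega(p)=\frac1T\int_0^T\cE_{t,p}\big[L_0(\chi_t^N)\big]\,dt .$$
Then $\Omega$ is a homogeneous polynomial of weight $n$.

\begin{theorem}
Assume (H1) and (H2), with $\gamma$ periodic and $n<\infty$. Let $X(0)=\gamma(\delta_\eps\zeta)$, where $\zeta$ is a bounded random variable, possibly zero. Let $u_0=1$ and let $u=(u_1,\dots,u_N)$ solve
\begin{equation}\label{limit}
\frac{du_k}{d\tau}=\binom k2Du_{k-2}+\mathbf 1_{\{k=N\}}\,\Omega(u),\qquad u_k(0)=\EE\zeta^k,
\end{equation}
on $[0,\tau_1]$. As $\eps\to0$, uniformly for $t=\tau T_\eps$ with $0\le\tau\le\tau_1$, and for $k\le N$ and $|\ell|\le1$,
\begin{equation}\label{read}
\delta_\eps^{-k}\big\la(\ell\cdot(x-\gamma(t)))^k\big\ra_{U(t)}=u_k(\tau)\,(\ell\cdot\dot\gamma(t))^k+o(1).
\end{equation}
The exact moments obey the same formula with $\Omega$ deleted from \eqref{limit}.
\end{theorem}

Call $p\in\R^N$ \emph{detecting} if $E_{j,n}(p;\cdot)\not\equiv0$ for some $j$. The moment vectors of bounded random variables have nonempty interior, so some of them are detecting. We give oscillators the topology of $C^\infty$ convergence on compact sets, the cycle being continued under perturbation.

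\begin{theorem}
Fix a closure other than the Newton closure, a detecting vector $p$ and a dimension $d\ge2$. Then $\Omega(p)\ne0$ for an open dense set of oscillators. For an oscillator in this set satisfying the assumptions of Theorem 3, there is $\tau>0$ with
\begin{equation}\label{fail}
\liminf_{\eps\to0}\ \delta_\eps^{-N}\,\big|M_N(\tau T_\eps)-\bar M_N(\tau T_\eps)\big|>0
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $p$ is the moment vector of $\zeta$;
\item[(b)] $p$ is the standard Gaussian moment vector, $D>0$ and $\zeta=0$.
\end{enumerate}
\end{theorem}

Polynomial fields are dense in this open set, so (H2) can always be met. By \eqref{cmn} and \eqref{two}, case (b) covers the central moment closures of even order and every second order closure other than \eqref{newton2}.

\subsection{The means and covariances}
For periodic $\gamma$ define
$$\kappa=-\frac1{3T}\int_0^TZ\cdot f'''(\gamma)[\dot\gamma,\dot\gamma,\dot\gamma]\,dt .$$

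\begin{theorem}
Assume (H1) and (H2), with $\gamma$ periodic, $X(0)=\gamma(0)$, $D>0$ and $\kappa\ne0$. Let $N=2$ and $\lambda_2\ne1$, and put $\kappa_*=(1-\lambda_2)\kappa$. Then, as $\eps\to0$,
$$\Sigma(t)=\eps\,u(\eps t)\,\dot\gamma\dot\gamma^T+o(\eps),\qquad
u(\tau)=\begin{cases}\sqrt{D/\kappa_*}\,\tan\big(\sqrt{\kappa_*D}\,\tau\big),&\kappa_*>0,\\[1mm]
\sqrt{D/|\kappa_*|}\,\tanh\big(\sqrt{|\kappa_*|D}\,\tau\big),&\kappa_*<0,\end{cases}$$
uniformly for $\eps t$ in any interval $[0,\tau_1]$ on which $u$ is finite. The exact covariance obeys the same formula with $u(\tau)=D\tau$.

If $\kappa_*<0$ and $\eps$ is small, the solution exists for all $t\ge0$, and uniformly in $t$
$$|\Sigma(t)|=O(\eps),\qquad \operatorname{dist}(m(t),\Gamma)=O(\sqrt\eps),\qquad \dot m=f(m)+O(\eps).$$
\end{theorem}

The Rodriguez--Tuckwell equations have $\kappa_*=\kappa$ and the Gaussian closure has $\kappa_*=-2\kappa$. Under the hypotheses of the theorem, one of the two therefore has a runaway variance, and the other has a mean which circles $\Gamma$ for ever without damping. For example, the planar field $f=(1-|x|^2)x+\omega x^\perp$, $\omega\neq0$, has $\kappa=2\omega^2$.

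\section{Differential equations for the moments in phase coordinates}

\subsection{Coordinates}
The following standard construction is carried out in the Appendix.

\begin{lemma}
There is a real map $x=\Psi(\theta,y)$, holomorphic and bounded on a complex neighborhood of fixed width of $[0,\infty)\times\{0\}\subset\R\times\R^{d-1}$, with $\Psi(\theta,0)=\gamma(\theta)$ and $(\Psi')^{-1}$ bounded, in which $\dot x=f(x)$ becomes
$$\dot\theta=1,\qquad \dot y=A(\theta)y+O(|y|^2).$$
Here $|A(\theta)-A_\infty|\le Ce^{-c\operatorname{Re}\theta}$ for a constant matrix $A_\infty$, and $y\cdot A(\theta)y\le-c|y|^2$ for real arguments. If $\gamma$ is periodic, $\Psi$ can be taken $2T$-periodic in $\theta$, with $\nabla\theta=Z(t)$ at $\gamma(t)$.
\end{lemma}

At time $t$ we use the chart $\xi=(s,y)$ given by $x=\Psi(t+s,y)$, $|\xi|\le r$, with $r$ small. Consider the monomials $\xi^\alpha$ with $0\le|\alpha|\le N$. Call $\alpha$ \emph{transversal} if $\xi^\alpha$ contains a factor $y_i$, and \emph{tangential} if $\xi^\alpha=s^k$ with $k\ge1$. With $\partial_t$ taken at fixed $x$, define bounded matrices $\Lambda_0(t)$ and $\Lambda_1(t)$ by
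\begin{equation}\label{Lambda}
\begin{aligned}
(\partial_t+L_0)\xi^\alpha&=\sum_{|\beta|\le N}\Lambda_{0,\alpha\beta}\,\xi^\beta+O(|\xi|^{N+1}),\\
L_1\xi^\alpha&=\sum_{|\beta|\le N-2}\Lambda_{1,\alpha\beta}\,\xi^\beta+O(|\xi|^{N-1}),
\end{aligned}
\end{equation}
the remaining entries of $\Lambda_1$ being zero.

An entry of $\Lambda_0$ vanishes unless both indices are transversal and $|\beta|\ge|\alpha|$. An entry of $\Lambda_1$ vanishes unless $|\beta|\ge|\alpha|-2$. Let $\mathcal A$ be the part of $\Lambda_0$ with $|\beta|=|\alpha|$, and $\mathcal B$ the part of $\Lambda_1$ with $|\beta|=|\alpha|-2$.

The matrix $\mathcal A$ describes the evolution of monomials under $\dot s=0$, $\dot y=A(t)y$. It is therefore uniformly exponentially stable on the transversal components, and so is the block triangular matrix $\Lambda_0$. By Gronwall's inequality,
\begin{equation}\label{prop}
\text{the propagator of }\Lambda_0+\eps^2\Lambda_1\text{ is bounded over times at most }\eps^{-2}.
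\end{equation}

\subsection{The closed moments}
Let $\pi_\alpha=\pi_\alpha^t$ be the Taylor polynomial of degree $N$ of $\xi^\alpha$, in the variable $x$, at $\gamma(t)$. These polynomials form a basis of $\mathcal P_N$. So the numbers $w_\alpha=\la\pi_\alpha\ra_U$ are coordinates for the state, with $w_0=1$, and $U$ is a polynomial in $w$ with bounded coefficients.

Give $w_\alpha$ weight $|\alpha|$. We write $O_k$ for a function which is holomorphic and bounded near zero in the $w_\alpha$, $\alpha\ne0$, uniformly in $t$, and whose monomials all have weight at least $k$. If $w_\alpha=\rho^{|\alpha|}u_\alpha$ with $u$ bounded, such a function and its gradient in $u$ are $O(\rho^k)$.

An element of $\mathcal P_N$ which vanishes to order $k$ at $\gamma(t)$ is a combination of the $\pi_\alpha$ with $|\alpha|\ge k$. Hence $m-\gamma(t)=O_1$ and $M_j=O_j$. By \eqref{func},
\begin{equation}\label{order}
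\la\phi\ra_U=O_k\quad\text{if $\phi$ vanishes to order $k$ at }\gamma(t).
\end{equation}
In the first case of (H2) we shall only need this for polynomials $\phi$.

\begin{lemma}
There are coordinates $v=w+O_{N+1}$, with $v_0=1$, tangential part $p$ and transversal part $z$, in which \eqref{closed} reads
\begin{equation}\label{nf}
\dot v=(\Lambda_0+\eps^2\Lambda_1)v+R(t,p,z)+\eps^2S(t,p,z),
\end{equation}
where $R=O_{N+1}$ and $S=O_{N-1}$. If $n=\infty$ then $R(t,p,0)=0$. Otherwise
\begin{equation}\label{res}
R_\alpha(t,p,0)=\cE_{t,p}[L_0\pi_\alpha]+O_{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot w_\alpha=\la(\partial_t+L)\pi_\alpha\ra_U$. Since $\dot\gamma=f(\gamma)$, the operator $\partial_t+L_0$ does not lower the order of vanishing at $\gamma(t)$, while $L_1$ lowers it by at most two. Also $\xi^\alpha-\pi_\alpha$ vanishes to order $N+1$. Thus \eqref{Lambda} and \eqref{order} show that $w$ satisfies an equation of the form \eqref{nf}. In particular $\dot w_\alpha=O_{|\alpha|}+\eps^2O_{|\alpha|-2}$. By the chain rule, the form \eqref{nf} is preserved by any substitution $w=v+Y(t,v)$ with $Y,\partial_tY=O_{N+1}$. Such a substitution has a local inverse of the same kind, obtained by iterating $v\mapsto w-Y(t,v)$.

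To choose $Y$, place the scalar functional $\nu_p$ on the trajectory:
$$\mu_{t,p}(\phi)=\nu_p\big(\phi(\gamma(t+s))\big).$$
If $n<\infty$, the Taylor series in $s$ is cut off after degree $n$. If $n=\infty$, then by Theorem 1 this is the average of $\phi$ over $N$ complex points $\gamma(t+s_i)$. In both cases
\begin{equation}\label{transport}
\partial_t\mu_{t,p}(\phi)=\mu_{t,p}(L_0\phi).
\end{equation}
Since $\pi_\alpha(\gamma(t+s))=(s,0)^\alpha+O(s^{N+1})$, the restriction of $\mu_{t,p}$ to $\mathcal P_N$ is a state $U(t,p)$ with coordinates $w=(1,p,0)+Y(t,p)$, where $Y=O_{N+1}$. Define $v=(1,p,z)$ by $w=v+Y(t,p)$.

At $z=0$ and $\eps=0$ we have $\dot v=R(t,p,0)$. Subtract \eqref{transport} from \eqref{closed}, and use the fact that $\partial_t\pi_\alpha\in\mathcal P_N$. This gives
$$\big((I+\partial_vY)R\big)_\alpha=\la L_0\pi_\alpha\ra_{U(t,p)}-\mu_{t,p}(L_0\pi_\alpha).$$
If $n=\infty$ the right side is zero, since the Newton closure is exact on $N$ equally weighted points.

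Suppose $n<\infty$. On the function $(\ell\cdot(x-\gamma(t)))^j$, the difference of the two functionals is $E_{j,n}(p;b)+O_{n+1}$, by \eqref{E} with $\psi(s)=\ell\cdot(\gamma(t+s)-\gamma(t))$. On a function vanishing to order $n+1$, both functionals are $O_{n+1}$. Their difference is therefore $\cE_{t,p}+O_{n+1}$. As $\partial_vY=O_1$, this proves \eqref{res}.
\end{proof}

\subsection{The exact moments}
Let $\xi(t)$ be the coordinates of $X(t)$, let $\sigma$ be the first time that $|\xi|\ge r$, and put $\hat w_\alpha(t)=\EE[\xi(t)^\alpha;\,\sigma>t]$.

\begin{lemma}
Let $|X(0)-\gamma(0)|\le\delta$ and $\rho=\rho(t_1)\le c$. Then $\PP(\sigma\le t_1)\le C_k\rho^k$ for every $k$. On $[0,t_1]$,
$$d\hat w=(\Lambda_0+\eps^2\Lambda_1)\hat w\,dt+d\hat e,$$
where $\hat e$ has total variation at most $C\rho^{N+1}$. The $w$-coordinates of $\bar U(t)$ are $\hat w(t)+O(\rho^{N+1})$.
\end{lemma}

\begin{proof}
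For $|\xi|\le r$ and even $k\ge2$, Lemma 1 and Young's inequality give
\begin{equation}\label{lyap}
(\partial_t+L)|\xi|^k\le C_k\eps^2|\xi|^{k-2},\qquad(\partial_t+L)|y|^4\le-c|y|^4+C\eps^4 .
\end{equation}
By Dynkin's formula and induction on $k$, we get $\EE|\xi(t\wedge\sigma)|^k\le C_k\rho^k$. This proves the first assertion. It also proves the last, since $\pi_\alpha-\xi^\alpha=O(|\xi|^{N+1})$ and $\mathcal O$ is bounded. The second inequality in \eqref{lyap} gives
$$\EE[|y(t)|^4;\,\sigma>t]\le C(\delta^4e^{-ct}+\eps^4).$$

Now apply Dynkin's formula to $\xi^\alpha$. The exit term has total variation at most $C\PP(\sigma\le t_1)$. The field $A_\infty y$ leaves no remainder in \eqref{Lambda}, so the remainder in $(\partial_t+L)\xi^\alpha$ is at most
$$C\big(e^{-ct}|\xi|^{N+1}+|y|^2|\xi|^{N-1}+\eps^2|\xi|^{N-1}\big).$$
By the Cauchy--Schwarz inequality its expectation on $\{\sigma>t\}$ is at most $C(e^{-ct}\rho^2+\eps^2)\rho^{N-1}$. The integral of this over $[0,t_1]$ is $O(\rho^{N+1})$.
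\end{proof}

\section{Comparison of the closed and exact moments}

\subsection{Where they agree: proof of Theorem 2}
Fix the final time $t_1$, and put $\rho=\rho(t_1)$ and $h=\eps^2/\rho^2$, so that $ht_1\le1$. Write $v_\alpha=\rho^{|\alpha|}u_\alpha$, and let $u_\parallel$ and $u_\perp$ be the tangential and transversal parts of $u$. Then $|u(0)|\le C$. As long as $|u|\le K$, and if $\rho$ is small in terms of $K$, Lemma 2 gives
\begin{equation}\label{RS}
|R|\le C_K\big(\rho^{N+1}|u_\perp|+\rho^n\big),\qquad\eps^2|S|\le C_Kh\rho^{N+1}.
\end{equation}
Consequently
\begin{equation}\label{scaled}
\dot u=\mathcal Au+h\mathcal Bu+e,\qquad|e|\le C_K\big(\rho|u_\perp|+\rho h+\rho^{n-N}\big).
\end{equation}
The matrix $\mathcal A$ is exponentially stable on the transversal components and zero on the others. Variation of constants therefore gives
$$|u(t)|+\int_0^t|u_\perp|\le C\Big(1+h\int_0^t|u|+\int_0^t|e|\Big),$$
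with $C$ independent of $K$.

If $\rho$ and $t_1\rho^{n-N}$ are small enough in terms of $K$, then $C\int_0^t|e|\le1+\frac12\int_0^t|u_\perp|$. Gronwall's inequality now bounds the left side by a number $K_0$ independent of $K$. Choose $K=K_0+1$. By continuity the solution exists on $[0,t_1]$ and obeys this bound there.

By \eqref{RS},
$$\int_0^{t_1}|R+\eps^2S|\,dt\le C(\rho^{N+1}+t_1\rho^n).$$
Also $v(0)-\hat w(0)=O(\rho^{N+1})$. Subtracting the equations of Lemmas 2 and 3 and using \eqref{prop}, we obtain $|v-\hat w|\le C(\rho^{N+1}+t_1\rho^n)$. Since $w=v+O(\rho^{N+1})$, the last assertion of Lemma 3 gives \eqref{bound}. \qed

\subsection{Where they separate: proof of Theorem 3}
Rescale as above with $\delta=\delta_\eps$ in place of $\rho$. Then $h=\eps^2/\delta^2=\delta^{n-N}=1/T_\eps$. Initially $u_k=\EE\zeta^k+O(\delta)$ and $u_\perp=O(\delta)$. As long as $u$ stays bounded, \eqref{scaled} gives
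\begin{equation}\label{perp}
|u_\perp(t)|\le Ce^{-ct}|u_\perp(0)|+O(h).
\end{equation}

The leading part of $L_1s^k$ is $\binom k2(Z\cdot aZ)s^{k-2}$. The Taylor polynomial of degree $N$ of $s^N$ is $\chi_t^N$. By \eqref{res}, the contribution of $R(t,p,0)$ to $\dot u_k$ is $O(\delta^{n-k})$, which is $O(\delta h)$ for $k<N$. The tangential equations are thus
$$\dot u_k=hF_k(t,u_\parallel)+O\big(\delta(|u_\perp|+h)\big),$$
where
$$F_k(t,u_\parallel)=\binom k2(Z\cdot aZ)u_{k-2}+\mathbf 1_{\{k=N\}}\,\cE_{t,u_\parallel}[L_0(\chi_t^N)].$$
The error integrates to $O(\delta)$ over $[0,\tau_1T_\eps]$.

The function $F$ is $T$-periodic in $t$, and its average $\bar F$ is the right side of \eqref{limit}. The substitution
$$u_\parallel\mapsto u_\parallel-h\int_0^t\big(F(t',u_\parallel)-\bar F(u_\parallel)\big)\,dt'$$
moves $u_\parallel$ by $O(h)$ and replaces $F$ by $\bar F$, with an additional error whose integral is $O(h)$. By Gronwall's inequality, $u_\parallel(\tau T_\eps)$ is within $O(\delta)$ of the solution of \eqref{limit}. Together with \eqref{perp}, this also justifies the assumed boundedness, by continuity.

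Since $x-\gamma(t)=s\dot\gamma(t)+(\text{terms linear in }y)+O(|\xi|^2)$ and $u_\perp\to0$, formula \eqref{read} follows. For the Newton closure the same calculation applies with $R(t,p,0)=0$. By Theorem 2 its solution is within $O(\delta^{N+1})$ of the exact moments, which proves the last assertion. \qed

\subsection{Separation is generic: proof of Theorem 4}
The limits of the closed and exact moments in Theorem 3 agree for $k<N$. In case (a), their $N$th components have different derivatives at $\tau=0$. In case (b), $\Omega$ takes the value $(D\tau)^{n/2}\Omega(p)\ne0$ along the exact limit, so the exact limit cannot solve \eqref{limit} on any interval. In both cases \eqref{fail} follows.

The number $\Omega(p)$ is defined for every smooth oscillator and depends continuously on it. It remains to show that an arbitrarily small perturbation makes it nonzero. We may start from a polynomial field. Lemma 1 then provides a phase function $\theta$ with $L_0\theta=1$, and each perturbation below carries a smooth phase function with it. Write $\cE_t=\cE_{t,p}$. Let $j$ be the largest integer with $E_{j,n}(p;\cdot)\not\equiv0$, and put $k=j-N+1\ge2$.

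\medskip\noindent\emph{Step 1: a family of perturbations.}
Near $\gamma(0)$ use coordinates $(\theta,y)$ with $y=0$ on $\Gamma$, and let $e$ be the vector field $\partial/\partial y_1$. Let $H$ and $K$ be smooth functions which are supported near $\gamma(0)$ and vanish on $\Gamma$. For small $\eta=(\eta_1,\eta_2)$ put
\begin{equation}\label{family}
f_\eta=\frac{f+\eta_1He}{(f+\eta_1He)\cdot\nabla(\theta+\eta_2K)} .
\end{equation}
This field equals $f$ on $\Gamma$ and off the supports, so $\gamma$ and $\cE_t$ are unchanged. Its phase function is $\theta+\eta_2K$, and its phase response is $Z_\eta=Z+\eta_2\nabla K(\gamma)$.

\medskip\noindent\emph{Step 2: general position.}
Let $\Phi(\ell)$ be the form \eqref{calE} of degree $j$ at $t=0$. That $\Phi$ is a multiple of $(\ell\cdot\dot\gamma(0))^j$ is an algebraic condition on the $n$-jet of $\gamma$ at $0$. The condition fails for the curve $(s,\psi(s),0,\dots,0)$ if $E_{j,n}(p;b)\ne0$, because $\Phi$ then vanishes at the first coordinate vector but not at the second. After conjugating $f$ by a diffeomorphism close to the identity, we may therefore assume that it fails for $\gamma$.

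Then $\ell_0\cdot\nabla\Phi\not\equiv0$ for some $\ell_0\perp\dot\gamma(0)$. This form has degree $j-1\ge N$. So its $(N-1)$th derivative in the direction $Z_0$ is nonzero for a dense set of $Z_0$, and by homogeneity for a dense subset of the hyperplane $Z_0\cdot\dot\gamma(0)=1$. Using \eqref{family} with $\eta_1=0$, we may assume that $Z(0)$ is in this subset. We use the notation of Step 1 for the oscillator so obtained.

The functional $\phi\mapsto\cE_0[\chi_0^{N-1}\phi]$ has order $k$. Its principal symbol is a nonzero multiple of $(Z(0)\cdot\nabla)^{N-1}\Phi$, which is not a multiple of $(\ell\cdot\dot\gamma(0))^k$. In the coordinates $(\theta,y)$ its principal part is thus
$$\mathcal F=\sum_{|\beta|\le k}c_\beta\,\partial_y^\beta\partial_\theta^{k-|\beta|},\qquad\text{with $c_\beta\ne0$ for some }\beta\ne0 .$$

\medskip\noindent\emph{Step 3: the mixed derivative.}
For the family \eqref{family},
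$$\Omega_\eta=\frac NT\int_0^T\cE_t\Big[(Z_\eta(t)\cdot f_\eta)\big(Z_\eta(t)\cdot(x-\gamma(t))\big)^{N-1}\Big]dt .$$
Put $G=\partial K/\partial y_1$ and $Z_1=\nabla K(\gamma(t))$. At $\eta=0$, the derivative $\partial_{\eta_1}\partial_{\eta_2}$ of the function in square brackets is
\begin{multline*}
H\chi_t^{N-1}\big\{Z_1\cdot e-G\,(Z\cdot f)-(L_0K)(Z\cdot e)\big\}\\
+(N-1)H\chi_t^{N-2}(Z\cdot e)\,Z_1\cdot(x-\gamma(t)).
\end{multline*}
At $x=\gamma(t)$ we have $Z\cdot f=1$, $Z\cdot e=0$ and $Z_1\cdot e=G(\gamma(t))$. The last display therefore equals
$$H\chi_t^{N-1}\big(G(\gamma(t))-G\big)$$
plus remainder terms. Each of these is a product of $H$, a component of $\nabla K$ or $Z_1$, and a fixed smooth function vanishing to order $N$ at $\gamma(t)$.

Take $H=H_0(\theta/r,y/r)$ and $K=rK_0(\theta/r,y/r)$, put $G_0=\partial_{y_1}K_0$, and let $r\to0$. The integrand is supported on a time interval of length $O(r)$, and $\cE_t$ applied to a remainder term is $O(r^{-(j-N)})=O(r^{1-k})$. The derivatives of order below $k$ in the main term obey the same bound. Hence
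\begin{equation}\label{lim}
r^{k-1}\,\partial_{\eta_1}\partial_{\eta_2}\Omega_\eta\big|_{\eta=0}\longrightarrow
\frac NT\int_\R\mathcal F\big[H_0\,(G_0(t,0)-G_0)\big](t,0)\,dt .
\end{equation}

Fix $\beta\ne0$ with $c_\beta\ne0$, and let $h_1(\theta),h_2(\theta)$ be smooth with compact support. We prescribe $H_0$ and $G_0$ near $y=0$, put $K_0=\int_0^{y_1}G_0$, and cut off in $y$.
\begin{itemize}
\item If $|\beta|<k$, take $H_0=y^\beta h_1$ and $G_0=h_2$. The integral in \eqref{lim} is $c_\beta\,\beta!\int h_1^{(k-|\beta|)}h_2$.
\item If $|\beta|=k\ge2$, write $y^\beta=y_iy^{\beta'}$ and take $H_0=y^{\beta'}h_1$ and $G_0=y_ih_2$. The integral is $-c_\beta\,\beta!\int h_1h_2$.
\end{itemize}
In both cases $H_0$ and $K_0$ vanish on $y=0$, and the choice $h_2=h_1^{(k-|\beta|)}\not\equiv0$ makes the limit nonzero. For a fixed small $r$, the function $\Omega_\eta$ is thus not identically zero on any neighborhood of $\eta=0$. \qed

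\subsection{Second order: proof of Theorem 5}
By \eqref{two} we have $n=4$, $\delta_\eps=\sqrt\eps$, $T_\eps=1/\eps$ and
$$\cE_{t,(0,q)}[\phi]=\tfrac14(1-\lambda_2)q^2\,\phi'''[\dot\gamma,\dot\gamma,\ddot\gamma].$$
For $\phi=L_0(\chi_t^2)=2\chi_t\,Z\cdot f$ this equals
$$(1-\lambda_2)q^2\Big\{Z\cdot f''[\dot\gamma,\ddot\gamma]+\tfrac12(Z\cdot\ddot\gamma)\,Z\cdot f''[\dot\gamma,\dot\gamma]\Big\}.$$
Differentiating $\dot\gamma=f(\gamma)$ and using the equation for $Z$ gives
$$\frac d{dt}(Z\cdot\ddot\gamma)=Z\cdot f''[\dot\gamma,\dot\gamma],\qquad
\frac d{dt}(Z\cdot\gamma^{(3)})=3Z\cdot f''[\dot\gamma,\ddot\gamma]+Z\cdot f'''[\dot\gamma,\dot\gamma,\dot\gamma].$$
So the second term in braces has mean zero and the first has mean $\kappa$. Thus $\Omega(0,q)=\kappa_*q^2$. (By Theorem 4, $\kappa\ne0$ is therefore an open dense condition.) Equation \eqref{limit} becomes $u_1=0$, $u_2'=D+\kappa_*u_2^2$, $u_2(0)=0$, which gives the stated formulas.

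Now let $\kappa_*<0$ and $u_*=\sqrt{D/|\kappa_*|}$. Let $\mathcal K$ be the set of states whose rescaled coordinates, in the chart at some point of $\Gamma$, satisfy
$$|u_1|\le c_0,\qquad0\le u_2\le2u_*,\qquad|u_\perp|\le1 .$$
Choose $c_0>0$ so small that the solutions of \eqref{limit} with such initial values exist on $[0,1]$ and end with $u_2-u_1^2$ in a compact subset of $(0,2u_*)$. This is possible by continuity from the case $u_1=0$.

The proof of Theorem 3 applies uniformly to initial states in $\mathcal K$. After time $T_\eps$ we have $u_\perp=o(1)$ by \eqref{perp}, and so \eqref{read} holds. Moving the center of the chart from $\gamma(t)$ to $\gamma(t+\delta_\eps u_1)$ then changes $(u_1,u_2,u_\perp)$ to $(0,u_2-u_1^2,0)+o(1)$. Hence for small $\eps$ the flow over time $T_\eps$ maps $\mathcal K$ into itself, with bounded rescaled coordinates in between. The initial state is in $\mathcal K$, and iteration gives the bounds for all $t$. \qed

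\section{Two applications}

\subsection{The HH system with random synaptic input}
For unit membrane area, the model of Tuckwell and Ditlevsen (2016) is
\begin{align*}
C_m\,dV&=\big[\bar g_KX_2^4(V_K-V)+\bar g_{Na}X_3^3X_4(V_{Na}-V)+g_L(V_L-V)\\
&\qquad+g_e(V_E-V)+g_i(V_I-V)\big]dt,\\
dX_k&=\big[\alpha_k(V)(1-X_k)-\beta_k(V)X_k\big]dt,\qquad k=2,3,4,\\
dg_e&=-\tau_e^{-1}(g_e-\bar g_e)\,dt+\eps\sigma_e\,dW_e,
\end{align*}
with a similar equation for $g_i$ driven by an independent $W_i$. The standard rates $\alpha_k,\beta_k$ are positive and real analytic, $g_L>0$, and $\bar g_e,\bar g_i\ge0$.

\begin{corollary}
Suppose that the initial state is deterministic, with gating variables in $[0,1]$, and that without noise it is attracted to a linearly stable periodic orbit. Then the 27 equations \eqref{newton2} give the unconditioned means and covariances with error at most $C(\eps^2(1+t))^{3/2}$ whenever $\eps^2(1+t)\le c$. Moreover, $D>0$ on this orbit if either $\sigma_e$ or $\sigma_i$ is nonzero.
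\end{corollary}

\begin{proof}
The gating variables stay in $[0,1]$. So $C_m\dot V=-G(t)V+I(t)$, where $G\ge g_L+g_e+g_i$ and $|I|\le C(1+|g_e|+|g_i|)$. The integral of $g_e+g_i$ over $[t',t]$ is Gaussian, with mean at least $-C$ and variance at most $C\eps^2(t-t')$. For small $\eps$, the $L^8$ norm of $\exp(-\int_{t'}^tG/C_m)$ is therefore at most $Ce^{-c(t-t')}$. Variation of constants and H\"older's inequality give $\sup_t\EE|X(t)|^4\le C$. Conditioning thus changes the first two moments by $O(\PP(\sigma\le t)^{1/2})=O(\rho^3)$, and Theorem 2 applies.

Suppose $D=0$ and $\sigma_e\ne0$. Then $Z_{g_e}\equiv0$, and the adjoint equation gives $Z_V(V_E-V)\equiv0$. On the orbit $V$ is analytic and not constant, so $Z_V\equiv0$. Each gating component then satisfies $\dot Z_k=(\alpha_k+\beta_k)Z_k$ and vanishes by periodicity. As $g_e$ and $g_i$ are constant on the orbit, this contradicts $Z\cdot\dot\gamma=1$. The case $\sigma_i\ne0$ is the same.
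\end{proof}

The series in \eqref{newton2} may be cut short. By \eqref{two}, keeping the Newton values of $P_j$ for $j\le2k$ and putting the others equal to zero gives the lifetime $\eps^{-2+2/(k+1)}$, still with 27 equations. The equations of Tuckwell and Ditlevsen are the case $k=1$.

\subsection{Chemical kinetics}
A mass-action network in a volume $\eps^{-2}$ has the generator
$$L\phi=\eps^{-2}\sum_ia_i(x,\eps^2)\big[\phi(x+\eps^2J_i)-\phi(x)\big],$$
with finitely many jump vectors $J_i$ and polynomial rates $a_i$. Put $f=\sum a_i(x,0)J_i$ and $a=\sum a_i(x,0)J_iJ_i^T$.

\begin{corollary}
If $f$ satisfies (H1) with $\mathcal O$ in the positive orthant, Theorems 2, 3 and 5 hold for this process, with initial states rounded to the lattice. If moreover all reactions are at most bimolecular, the usual second order Gaussian closure has error $O(\rho^3)$ for as long as $\rho\le c$.
\end{corollary}

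\begin{proof}
Define $L_1=(L-L_0)/\eps^2$. If $\phi$ vanishes to order $k$ at $\gamma(t)$, Taylor's formula shows that $L_1\phi$ is analytic in $(x,\eps^2)$ and vanishes jointly to order $k-2$ at $(\gamma(t),0)$. At $\eps=0$ its second order part is $\frac12\sum a_{ij}\partial_i\partial_j\phi$. Lemma 2 therefore holds if $\eps^2$ is counted as a further variable of weight one.

The matrix $\Lambda_1$ now has entries with $|\beta|<|\alpha|-2$, of size $O(\eps^{2(|\alpha|-2-|\beta|)})$. Since $\eps^2\le\rho^2$, these contribute $O(\rho h)$ to \eqref{scaled}, as does replacing $\mathcal B$ by its value at $\eps=0$. In \eqref{lyap}, $|\xi|^{k-2}$ becomes $(|\xi|+\eps^2)^{k-2}$, which gives the same moment bounds. Rounding changes $u(0)$ by $O(\rho)$. Nothing else in the proofs depends on the form of $L_1$.

For bimolecular reactions $L$ maps $\mathcal P_2$ into $\mathcal P_3$. Every second order closure has $P_3=0$, so the Gaussian and Newton equations coincide.
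\end{proof}

\section{Discussion and conclusions}
For a noisy oscillator, resemblance to the true distribution is the wrong guide to the choice of closure. The phase becomes nearly Gaussian, yet the only second order closure in our class which follows it for every oscillator assigns it kurtosis one. The reason is visible in Lemma 2. Without noise, any distribution of phases is carried round the cycle unchanged. The Newton closure reproduces this neutrality exactly, because $N$ points moving on the cycle solve its equations. Every other closure generically adds a small drift to the moments, which in time competes with diffusion.

Theorem 5 supplies a mechanism for undamped oscillations of the kind reported by Schnoerr et al. (2014, 2015). We have not evaluated $\kappa$ for their model or for the HH system, and the stable HH cycle is a hypothesis of Corollary 1.

The lifetime refers to all retained moments. The $N$th fails first, and for $N\ge3$ the mean and covariance are still correct to leading order on the time scale $T_\eps$. For cumulant closures with $N\ge3$, and central moment closures of odd order, we prove failure only for a random initial phase. Their lifetime from a deterministic start remains open.

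The uniqueness statement concerns closures of the form \eqref{func}. It does not cover Poisson or log-normal closures, which do not commute with affine maps, or closures that are singular at zero variance. Nor does it cover expansions about a separately computed trajectory, such as the linear system in Lemma 3. Finally, the results are for a fixed cycle and $\eps\to0$. They do not describe the escapes from the cycle that underlie inverse stochastic resonance and the occasional spike mode.

\section{Appendix: proof of Lemma 1}
First let $\gamma$ be periodic. On a Poincar\'e section through $\gamma(0)$, the return map $\mathcal R$ and the return time $t_{\mathcal R}$ are analytic, and $\mathcal R$ contracts a small complex ball in a suitable norm. The series $\theta=\sum_{i\ge0}(T-t_{\mathcal R}\circ\mathcal R^i)$ converges uniformly there and satisfies $\theta\circ\mathcal R=\theta+t_{\mathcal R}-T$. It therefore extends along the flow to an analytic solution, modulo $T$, of $L_0\theta=1$ near $\Gamma$. Differentiating this equation shows that $\nabla\theta(\gamma(t))=Z(t)$.

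Floquet's theorem gives a real analytic $2T$-periodic matrix $B(t)$, whose $d-1$ columns span the stable subspace at $\gamma(t)$, with $\dot B=f'(\gamma)B-BA_\infty$. The constant matrix $A_\infty$ has its spectrum in the open left half plane. In a suitable basis, $y\cdot A_\infty y\le-c|y|^2$. Write $x=\gamma(\vartheta)+B(\vartheta)y$ and replace the coordinate $\vartheta$ by $\theta(x)$. This gives the required map $\Psi_\Gamma$, with $A(\theta)=A_\infty$.

In general, $\gamma(t)=\Psi_\Gamma(t+t_*,y_*(t))$ for large $t$ and a constant $t_*$. The function $y_*$ decays exponentially for real $t$, and by Gronwall's inequality it does so in a complex strip. Let $\varphi_t$ be the flow of $f$. For a large fixed $t_0$, the map
$$\Psi(\theta,y)=\varphi_{-t_0}\Big(\Psi_\Gamma\big(\theta+t_0+t_*,\;y+y_*(\theta+t_0)\big)\Big)$$
has all the stated properties, since $\varphi_{-t_0}$ preserves the field $f$. \qed

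\section*{References}

\nh Attarakih, M.M., Drumm, C., Bart, H.-J., 2009. Solution of the population balance equation using the sectional quadrature method of moments (SQMOM). Chem. Eng. Sci. 64, 742--752.

\nh Buchstaber, V.M., Rees, E.G., 2002. The Gelfand map and symmetric products. Selecta Math. 8, 523--535. arXiv:math/0109122.

\nh Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus, 2026. Preprint, arXiv:2612.30245.

\nh Giacomin, G., Poquet, C., Shapira, A., 2018. Small noise and long time phase diffusion in stochastic limit cycle oscillators. J. Differential Equations 264, 1019--1049. arXiv:1512.04436.

\nh Grima, R., 2012. A study of the accuracy of moment-closure approximations for stochastic chemical kinetics. J. Chem. Phys. 136, 154105.

\nh Guckenheimer, J., 1975. Isochrons and phaseless sets. J. Math. Biol. 1, 259--273.

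\nh Kuehn, C., 2016. Moment closure: a brief review. In: Control of Self-Organizing Nonlinear Systems. Springer. arXiv:1505.02190.

\nh McGraw, R., 1997. Description of aerosol dynamics by the quadrature method of moments. Aerosol Sci. Technol. 27, 255--265.

\nh Minas, G., Rand, D.A., 2017. Long-time analytic approximation of large stochastic oscillators: simulation, analysis and inference. PLoS Comput. Biol. 13, e1005676.

\nh Rodriguez, R., Tuckwell, H.C., 1996. Statistical properties of stochastic nonlinear dynamical models of single spiking neurons and neural networks. Phys. Rev. E 54, 5585.

\nh Schnoerr, D., Sanguinetti, G., Grima, R., 2014. Validity conditions for moment closure approximations in stochastic chemical kinetics. J. Chem. Phys. 141, 084103. arXiv:1407.8316.

\nh Schnoerr, D., Sanguinetti, G., Grima, R., 2015. Comparison of different moment-closure approximations for stochastic chemical kinetics. J. Chem. Phys. 143, 185101. arXiv:1508.01737.

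\nh Tuckwell, H.C., Ditlevsen, S., 2016. The space-clamped Hodgkin-Huxley system with random synaptic input: inhibition of spiking by weak noise and analysis with moment equations. arXiv:1604.04796.

\end{document}
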